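# The limits of vector extrapolation for linear systems in finite precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** In exact arithmetic, minimal polynomial extrapolation of a symmetric linear iteration reproduces the conjugate gradient method. We determine how much of this speed any extrapolation method can keep when the iterates carry errors of size $\varepsilon$ relative to the initial error. For symmetric iteration matrices of sufficiently large order with spectrum in $[0,\sigma]$, $\sigma<1$, the least worst-case error equals the value of a polynomial extremal problem. We prove a lower bound for this value whose logarithm traces a cycloid, and give an explicit formula that attains the bound asymptotically in the exponent. It follows that, in reducing the worst-case error by a factor $\varepsilon^\theta$, $0<\theta<1$, extrapolation without restarts speeds up the iteration by a factor that is bounded independently of the condition number. The best bound is less than $4.82$ for $\theta=\frac12$ and tends to $\pi/2$ as $\theta\to1$. For deterministic methods that restart from arbitrary vectors we prove a trade-off between iterations, restarts, and precision, with matching upper bounds in specified ranges of these parameters.

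**Keywords:** Vector extrapolation, conjugate gradient method, finite precision, lower bounds, constrained Chebyshev problem, cycling.

## 1. Introduction

The subject of this work is the extent to which the equivalence of extrapolation and projection methods survives errors in the vector sequence. Consider the iteration $x_{j+1}=Ax_j+b$ for the system $(I-A)x=b$. Sidi [15] showed that minimal polynomial extrapolation (MPE), reduced rank extrapolation (RRE), and the topological epsilon algorithm (TEA), applied to the $x_j$, yield the same approximations as the Arnoldi, generalized conjugate residual, and Lanczos methods. When $I-A$ is hermitian positive definite with condition number $\kappa$, RRE and MPE thus obey the error bound of the conjugate gradient method (CG). This bound is $2\eta^k$, with $\eta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, in the residual and energy norms respectively [15, (4.36), (4.37)]. It represents a speedup of order $\sqrt\kappa$ over the iteration itself.

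The two families do not have access to the same information, however. A projection method multiplies $A$ by vectors of its own choice, whereas an extrapolation method, as stressed in [15], sees only the sequence. Projection methods keep a speedup of order $\sqrt\kappa$, up to logarithmic factors, in arithmetic of moderate precision; see Greenbaum [7] and Musco, Musco, and Sidford [9]. For extrapolation methods it is known that the matrices formed from the sequence are exponentially ill conditioned; see Beckermann [2]. This leaves open what a better implementation, or an altogether different method, could achieve.

The closest earlier work gives upper bounds. Scieur, d'Aspremont, and Bach [13] bound the error of a regularized form of RRE by the value of a regularized Chebyshev problem, which they compute numerically. Barré, Taylor, and d'Aspremont [1] study the Chebyshev problem with a bound on the sum of the moduli of the coefficients. They solve it near the two ends of the range of this bound and give upper estimates in between. The lower bounds of Nemirovsky [10], and the recent ones of Dereziński, Epperly, and Meyer [5], concern exact matrix-vector products and so do not separate extrapolation from CG.

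In Section 2 we express the least possible error of extrapolation as the value of a polynomial extremal problem, and show that the obstruction also arises with ordinary floating point rounding. In Section 3 we bound this value from both sides and obtain its sharp exponent. In Section 4 we extend the lower bound to methods that restart the iteration, and show that for long cycles ordinary cycling is asymptotically optimal.

Several of our tools have precedents. The duality argument of Section 2 follows the pattern of optimal recovery [8]. Duality is combined with complex analysis in a statistical problem by Polyanskiy, Suresh, and Wu [12], and minimax extrapolation of analytic functions from perturbed samples is treated by Demanet and Townsend [4]. The order of magnitude in (3.4) below is that of the Markov inequalities for polynomials with restricted coefficients in [3,14]. The adaptive choice of an orthogonal transformation in Section 4 is the device used in [10]. To our knowledge the cycloid law, the formula that attains it, and the theorems on restarts are new.

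All our results concern the worst case over a spectral interval. They do not limit what extrapolation can do when, for example, only a few eigenvalues of $A$ are close to 1.

## 2. Extrapolation from inexact sequences

We work in $\mathbb R^N$ with the Euclidean inner product $(x,y)$ and norm $\|x\|$. Fix $0<\sigma<1$ and $0<\varepsilon<1$, and set

$$\kappa=\frac1{1-\sigma},\qquad h=\ln\frac1\sigma,\qquad \beta=\ln\frac1\varepsilon. \tag{2.1}$$

Then $1/\kappa\le h\le1/(\kappa-1)$. By a *system* we mean an equation $x=Ax+b$ in which $A$ is symmetric with spectrum in $[0,\sigma]$, so that $\operatorname{cond}(I-A)\le\kappa$. We specify a system by the pair $(A,s)$, where $s$ is its solution. The exact iterates are $x_j=s+A^j(x_0-s)$.

### 2.1. *The least possible error*

We call the vectors $\tilde x_0,\dots,\tilde x_k$ *admissible data* for $(A,s)$ if

$$\tilde x_0=x_0,\qquad \|\tilde x_j-x_j\|\le\varepsilon\|x_0-s\|,\quad 1\le j\le k. \tag{2.2}$$

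An *extrapolation method* is an arbitrary map from $(\tilde x_0,\dots,\tilde x_k)$ to a vector $\hat s$. It may depend on $\sigma$ and $\varepsilon$, and its own arithmetic is exact. Its *worst-case error* is the supremum of $\|\hat s-s\|/\|x_0-s\|$ over all systems, all $x_0\neq s$, and all admissible data. The definition covers MPE, RRE, TEA, and their modified and regularized forms.

For a real polynomial $p(\lambda)=\sum_{j=0}^k\gamma_j\lambda^j$ let

$$\|p\|_\sigma=\max_{0\le\lambda\le\sigma}|p(\lambda)|,\qquad |p|_1=\sum_{j=1}^k|\gamma_j|,$$

and define

$$E_k(\varepsilon)=\min\{\|p\|_\sigma+\varepsilon|p|_1:\ \deg p\le k,\ p(1)=1\}. \tag{2.3}$$

**Lemma 2.1.** *For $N\ge k+2$ there exist a symmetric matrix $A$ with spectrum in $[0,\sigma]$ and unit vectors $v,z$ such that*

$$(v,z)=E_k(\varepsilon),\qquad |(v,(I-A^j)z)|\le\varepsilon,\quad 0\le j\le k. \tag{2.4}$$

**Proof.** Write $E=E_k(\varepsilon)$. By homogeneity, $E|p(1)|\le\|p\|_\sigma+\varepsilon|p|_1$ for all $p$ of degree at most $k$. By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of functionals dominated by each. Hence

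$$Ep(1)=\ell(p)+\sum_{j=1}^k\delta_j\gamma_j,\qquad |\ell(p)|\le\|p\|_\sigma,\quad|\delta_j|\le\varepsilon. \tag{2.5}$$

The unit ball of the norm dual to $\|\cdot\|_\sigma$ is the convex hull of the functionals $p\mapsto\pm p(\lambda)$, $0\le\lambda\le\sigma$. By Carathéodory's theorem,

$$\ell(p)=\sum_{i=1}^{k+2}\tau_i\omega_ip(\lambda_i),\qquad \tau_i=\pm1,\quad\omega_i\ge0,\quad\sum_i\omega_i=1.$$

Let $A=\operatorname{diag}(\lambda_i)$, $z_i=\sqrt{\omega_i}$, and $v_i=\tau_i\sqrt{\omega_i}$, padded with zeros if $N>k+2$. Then $\ell(p)=(v,p(A)z)$. Taking $p=1$ and $p=\lambda^j$ in (2.5) gives (2.4). □

**Theorem 2.2.** *For $N\ge k+2$, the least worst-case error of an extrapolation method is exactly $E_k(\varepsilon)$.*

**Proof.** If $p$ attains the minimum in (2.3), then

$$\sum_{j=0}^k\gamma_j\tilde x_j-s=p(A)(x_0-s)+\sum_{j=1}^k\gamma_j(\tilde x_j-x_j).$$

Thus the method $\hat s=\sum\gamma_j\tilde x_j$ has worst-case error at most $E_k(\varepsilon)$.

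For the converse take $A,v,z$ from Lemma 2.1, and let $x_0=0$ and $s=z$. Then $x_j=(I-A^j)z$, and by (2.4) the vectors $\tilde x_j=x_j-(v,x_j)v$ are admissible. They are fixed by the reflection

$$J=I-2vv^{\mathsf T}, \tag{2.6}$$

so they are also admissible for the system $(JAJ,Jz)$. Both initial errors equal 1, and $\|z-Jz\|=2E_k(\varepsilon)$. Every vector $\hat s$ is therefore at distance at least $E_k(\varepsilon)$ from one of the two solutions. □

### 2.2. *An example in floating point arithmetic*

The perturbation used above is of a kind that rounding actually produces. Let $\mathrm{fl}$ denote componentwise rounding to nearest in binary floating point arithmetic with unit roundoff $u$, without underflow or overflow. We consider the iteration

$$\hat x_0=x_0,\qquad \hat x_{j+1}=\mathrm{fl}(A\hat x_j+b), \tag{2.7}$$

in which $A$ and $b$ have real entries and each step is evaluated exactly and rounded once.

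**Theorem 2.3.** *Let $3\kappa u\le1$ and $N\ge k+2$. There exist two systems $(A,s)$ and $(A',s')$ and a floating point vector $x_0$, with*

$$\|x_0\|=\tfrac32,\qquad\|x_0-s\|=\|x_0-s'\|=\frac1{3\kappa},\qquad\|s-s'\|=2E_k(u)\|x_0-s\|,$$

*for which* (2.7) *produces identical vectors $\hat x_0,\dots,\hat x_k$.*

**Proof.** Apply Lemma 2.1 with $\varepsilon=u$, and change the orthonormal basis so that $v$ is the last coordinate vector. With $\alpha=1/(3\kappa)$, put

$$x_0=\tfrac32v,\qquad s=x_0+\alpha z,\qquad s'=x_0+\alpha Jz,\qquad A'=JAJ.$$

The exact iterates of the first system are $x_j=x_0+g_j$, where $g_j=\alpha(I-A^j)z$. Thus $\|g_j\|\le\alpha$ and $|(v,g_j)|\le\alpha u$ for $j\le k$.

We show by induction that $\hat x_j$ is the same for both systems, that its last component is $\frac32$, and that $\|\hat x_j-x_j\|\le u$. Suppose this holds for some $j<k$. Since $J$ fixes $\hat x_j-x_0$,

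$$A\hat x_j+b=x_0+y,\qquad A'\hat x_j+b'=x_0+Jy,\qquad y=g_{j+1}+A(\hat x_j-x_j).$$

Now $|(v,y)|\le(\alpha+\sigma)u<u$, and floating point numbers in $[1,2]$ are $2u$ apart. Both last components are therefore rounded to $\frac32$. The remaining components agree before rounding, and hence after it. Their rounding error $f$ satisfies $\|f\|\le u\|y\|\le2\alpha u$. Finally,

$$\hat x_{j+1}-x_{j+1}=(I-vv^{\mathsf T})A(\hat x_j-x_j)-(v,g_{j+1})v+f$$

has norm at most $(\sigma+3\alpha)u=u$. □

**Note:** If the iteration is run exactly and only the stored vectors $\mathrm{fl}(x_j)$ are rounded, the same construction works with $\alpha=1$ and any $\varepsilon<u$.

## 3. The optimal rate of convergence

For $D>0$ and $\beta>0$ define

$$\Psi(D,\beta)=\min_{0<\phi\le\pi/2}\Big(D\cot\phi+\frac{2\phi}{\pi}\beta\Big),\qquad \nu=\frac{2\beta}\pi. \tag{3.1}$$

The function $\Psi$ is nondecreasing in each variable, and $\Psi(aD,a\beta)=a\Psi(D,\beta)$ for $a>0$. If $D\ge\nu$, then $\Psi=\beta$. If $D\le\nu$, the minimum is attained where $\sin^2\phi=D/\nu$. With $t=2\phi$, the graph of $\Psi(\cdot,\beta)$ is then the cycloid

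$$D=\frac\beta\pi(1-\cos t),\qquad\Psi=\frac\beta\pi(t+\sin t),\qquad0<t\le\pi. \tag{3.2}$$

Its slope is $\cot\phi$, so that for $D\le\nu$

$$\Psi(D,\beta)=\int_0^D\sqrt{\nu/x-1}\,dx\ \ge\ \sqrt{\nu D}\int_0^1\sqrt{1/x-1}\,dx=\frac\pi2\sqrt{\nu D}. \tag{3.3}$$

Bounding the first integrand by $\sqrt{\nu/x}$, we also have, for every $D>0$,

$$\Psi(D,\beta)\le2\sqrt{\nu D}=\sqrt{8\beta D/\pi}. \tag{3.4}$$

The following is our first main result. Its two parts are proved in the next two subsections.

**Theorem 3.1.** (a) *For all $k\ge1$ and all $\sigma,\varepsilon\in(0,1)$,*

$$E_k(\varepsilon)\ge e^{-\Psi(kh,\beta)}. \tag{3.5}$$

(b) *If $k>\beta\ge2$, then*

$$E_k(\varepsilon)\le17(1+\psi^2)e^{-\psi},\qquad\psi=\Psi((k-\beta)h,\beta). \tag{3.6}$$

### 3.1. *The lower bound*

We use the following standard form of the two-constants theorem. If $G$ is bounded and analytic in a half plane, and continuous up to the boundary except at finitely many points, then $\ln|G|$ is at most the Poisson integral of its boundary values.

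**Lemma 3.2.** *Let $p$ have degree at most $k$, with $p(1)=1$. If $|p|\le\rho$ on $[0,\sigma]$ and $|p|\le\rho e^\beta$ on the unit circle, then $\ln(1/\rho)\le\Psi(kh,\beta)$.*

**Proof.** Fix $0<\phi<\pi/2$ and put $c=h\cot^2\phi$. For $\operatorname{Re}\zeta>0$ let $S=\sqrt{1+\zeta^2}$, with $\operatorname{Re}S>0$, and define

$$w(\zeta)=\frac{h-c\zeta^2}{S}=\frac{h+c}S-cS,\qquad G(\zeta)=p(e^{-w(\zeta)})\,e^{-kc\zeta}. \tag{3.7}$$

We have $-\operatorname{Re}w\le c\operatorname{Re}S$ and

$$(\operatorname{Re}S)^2=\tfrac12\big(|1+\zeta^2|+\operatorname{Re}(1+\zeta^2)\big)\le1+(\operatorname{Re}\zeta)^2.$$

The maximum principle, applied inside and outside the unit circle, gives $|p(\lambda)|\le\rho e^\beta\max(1,|\lambda|)^k$. Consequently $|G|\le\rho e^{\beta+kc}$, so $G$ is bounded.

Consider the boundary points $\zeta=iy$. If $|y|<1$, then $w=(h+cy^2)/\sqrt{1-y^2}\ge h$, and so $|G|\le\rho$. If $|y|>1$, then $w$ is purely imaginary, and so $|G|\le\rho e^\beta$.

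At $\zeta_0=\tan\phi$ we have $w=0$ and $G(\zeta_0)=e^{-kh\cot\phi}$. The harmonic measure of $\{iy:|y|>1\}$ at $\zeta_0$ is $2\phi/\pi$. Therefore

$$-kh\cot\phi\le\ln\rho+\frac{2\phi}\pi\beta.$$

This extends to $\phi=\pi/2$ by continuity, and minimizing over $\phi$ proves the lemma. □

**Proof of Theorem 3.1(a).** Let $p$ attain the minimum $\rho=E_k(\varepsilon)$ in (2.3). Then $\|p\|_\sigma\le\rho$. On the unit circle,

$$|p|\le|p(0)|+|p|_1\le\|p\|_\sigma+|p|_1\le\rho/\varepsilon.$$

Now apply Lemma 3.2. □

Lemma 3.2 also applies to the constrained Chebyshev problem of [1]. If $p(1)=1$, $\sum_{j=0}^k|\gamma_j|\le M$, and $\|p\|_\sigma=e^{-l}<1$, then $l\le\Psi(kh,\,l+\ln M)$.

### 3.2. *An extrapolation formula that attains the exponent*

We first construct the weights in continuous time. For $\beta\ge2$ and $0<D\le\nu$ let

$$W(x)=\cos(\nu x-D\tanh x)\operatorname{sech}^2x,\qquad F(w)=\int_{-\infty}^\infty e^{-w\operatorname{sech}x}\,W(x)\,dx. \tag{3.8}$$

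Observe that $\int|W|\le2$ and $\nu>1$.

**Lemma 3.3.** *The function $F$ satisfies*

$$|F(w)|\le7\beta\varepsilon\quad\text{for all real }w\ge D, \tag{3.9}$$

$$F(0)\ge\frac{4\beta\varepsilon\,e^{\Psi(D,\beta)-2}}{\max(1,\nu D)}. \tag{3.10}$$

**Proof.** By parity, $F(w)$ is the integral over the real axis of $e^{\Phi(\xi)}\operatorname{sech}^2\xi$, where

$$\Phi(\xi)=-w\operatorname{sech}\xi+i\nu\xi-iD\tanh\xi.$$

For $\xi=x+iy$ with $0\le y<\pi/2$, and for $w\ge D$,

$$\operatorname{Re}\Phi(\xi)=-\nu y-\frac{(w\cosh x-D\sin y)\cos y}{|\cosh\xi|^2}\le-\nu y.$$

Also $|\cosh\xi|^2=\sinh^2x+\cos^2y\ge x^2+\cos^2y$. The integrand is analytic in this strip and decays exponentially as $|x|\to\infty$. Moving the contour to $y=\pi/2-1/\nu$, we obtain

$$|F(w)|\le\frac{\pi e^{-\nu y}}{\cos y}=\frac{\pi e\,\varepsilon}{\sin(1/\nu)}\le\frac{2e}{\sin1}\,\beta\varepsilon<7\beta\varepsilon.$$

This proves (3.9).

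For (3.10), consider the real function

$$f(t)=\int_{-\infty}^\infty e^{i(\nu x-t\tanh x)}\operatorname{sech}^2x\,dx,$$

so that $F(0)=f(D)$. The known Fourier transform of $\operatorname{sech}^2$ gives

$$f(0)=\frac{\pi\nu}{\sinh(\pi\nu/2)}=\frac{2\beta}{\sinh\beta}\ge4\beta\varepsilon. \tag{3.11}$$

Differentiation with respect to $x$ multiplies the integrand of $f$ by $i\nu-it(1-\tanh^2x)-2\tanh x$. The integral of this derivative vanishes, whence $tf''+2f'=(\nu-t)f$. Thus $g(t)=tf(t)$ satisfies

$$g''=q^2g,\qquad q(t)=\sqrt{\nu/t-1},\qquad g(0)=0,\quad g'(0)=f(0)>0. \tag{3.12}$$

It follows that $g$ is positive and convex on $(0,\nu]$, and that $f(t)\ge f(0)$ there. If $D\le1/\nu$, this proves (3.10), since then $\Psi(D,\beta)\le2$ by (3.4).

Next put $\chi=g'-qg$. Then $\chi(0+)=f(0)>0$, and on $(0,\nu)$

$$\chi'=-q\chi-q'g\ge-q\chi,$$

because $q$ is decreasing. Hence $\chi>0$. By (3.3) this means that $g(t)e^{-\Psi(t,\beta)}$ is increasing. For $1/\nu\le D\le\nu$ we conclude that

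$$Df(D)\ge g(1/\nu)\,e^{\Psi(D,\beta)-\Psi(1/\nu,\beta)}\ge\frac{f(0)}\nu\,e^{\Psi(D,\beta)-2}.$$

Together with (3.11), this gives (3.10). □

Equation (3.12) is the Coulomb wave equation of order zero, and the integral for $f$ is a form of the classical representation of its regular solution [11, Ch. 33].

**Proof of Theorem 3.1(b).** Let $m=k-\beta$, $n=\lceil\beta\rceil$, and $D=\min(mh,\nu)$, so that $\Psi(D,\beta)=\psi$. Let $M_n$ be the cardinal B-spline of order $n$, that is, the $n$-fold convolution of the indicator function of $[0,1]$. It is continuous and nonnegative, it vanishes outside $(0,n)$, and its integer translates sum to 1. Define

$$\gamma_j=\frac1{F(0)}\int_{-\infty}^\infty M_n(j-m\operatorname{sech}x)\,W(x)\,dx,\qquad p(\lambda)=\sum_j\gamma_j\lambda^j. \tag{3.13}$$

Since $m+n<k+1$, only $\gamma_1,\dots,\gamma_k$ can be nonzero. Moreover, $p(1)=1$ and $|p|_1\le2/F(0)$.

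For $w>0$ and $t\ge0$, the Poisson summation formula gives

$$\sum_{j\in\mathbb Z}M_n(j-t)e^{-wj}=\sum_{l\in\mathbb Z}e^{-(w+2\pi il)t}\Big(\frac{1-e^{-w}}{w+2\pi il}\Big)^n. \tag{3.14}$$

As $n\ge\beta\ge2$, the terms with $l\ne0$ have total modulus at most

$$\frac{\pi^2}3(2\pi)^{-n}\le\frac{\pi^2}3\Big(\frac e{2\pi}\Big)^2e^{-n}\le\varepsilon.$$

Set $t=m\operatorname{sech}x$ in (3.14) and integrate against $W$. The term $l=0$ contributes $F(mw)$ times a factor in $(0,1)$. For $w\ge h$ we have $mw\ge D$, so (3.9) yields

$$F(0)\,|p(e^{-w})|\le(7\beta+2)\varepsilon.$$

Consequently, by (3.10),

$$\|p\|_\sigma+\varepsilon|p|_1\le\frac{9\beta\varepsilon}{F(0)}\le\frac{9e^2}4\max(1,\nu D)\,e^{-\psi}.$$

Finally, $9e^2/4<17$, and $\nu D\le\psi^2$ by (3.3). □

### 3.3. *The largest possible speedup*

**Corollary 3.4.** *If $\beta\to\infty$, $k/\beta\to\infty$, and $\beta kh\to\infty$, then*

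$$\ln(1/E_k(\varepsilon))\sim\Psi(kh,\beta). \tag{3.15}$$

**Proof.** By (3.1), $(1-\beta/k)\Psi(kh,\beta)\le\psi\le\Psi(kh,\beta)$. By (3.3),

$$\Psi(kh,\beta)\ge\min\big(\beta,\sqrt{\pi\beta kh/2}\big)\to\infty.$$

The factor $17(1+\psi^2)$ in (3.6) is therefore negligible on the logarithmic scale. □

Thus the exponent $k\ln(1/\eta)\approx2k/\sqrt\kappa$ of CG, which is linear in $k$, is replaced by one that grows at most like $\sqrt{8\beta kh/\pi}$.

To compare with the iteration itself, fix $0<\theta<1$. The exact iteration reduces the worst-case error by the factor $\varepsilon^\theta$ in $\lceil\theta\beta/h\rceil$ steps. Let $k_\theta$ be the least $k$ for which $E_k(\varepsilon)\le\varepsilon^\theta$.

**Corollary 3.5.** *Let $t\in(0,\pi)$ solve $t+\sin t=\pi\theta$. For all $\sigma,\varepsilon\in(0,1)$,*

$$\frac{\theta\beta/h}{k_\theta}\le S(\theta):=\frac{t+\sin t}{1-\cos t}. \tag{3.16}$$

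*For fixed $\theta$, the left side tends to $S(\theta)$ as $\varepsilon\to0$ and $\kappa\to\infty$, at any relative rates.*

**Proof.** By (3.5), $\Psi(k_\theta h,\beta)\ge\theta\beta$. By (3.2) this means $k_\theta h\ge\beta(1-\cos t)/\pi$, which is (3.16).

Now fix $\theta'\in(\theta,1)$, let $t'$ correspond to $\theta'$, and take

$$k=\big\lceil\beta+\beta(1-\cos t')/(\pi h)\big\rceil.$$

Then $\theta'\beta\le\psi\le\beta$. For small $\varepsilon$, (3.6) gives $E_k(\varepsilon)\le17(1+\beta^2)\varepsilon^{\theta'}\le\varepsilon^\theta$. Hence

$$k_\theta h/\beta\le(1-\cos t')/\pi+2h.$$

Let $h\to0$, and then let $\theta'\to\theta$. □

Some values of the largest speedup are as follows.

| Error reduction | $\varepsilon^{1/4}$ | $\varepsilon^{1/2}$ | $\varepsilon^{3/4}$ | $\varepsilon^\theta,\ \theta\to1$ |
|---|---|---|---|---|
| $S(\theta)$ | 10.05 | 4.81 | 2.92 | $\pi/2$ |

With exact data, the corresponding speedup of MPE is about $2\sqrt\kappa$.

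**Note:** The weights (3.13) depend on $\sigma$. A regularized RRE in the spirit of [13] avoids this, provided $\tau=\varepsilon\|x_0-s\|$ is known. Given admissible $\tilde x_0,\dots,\tilde x_{k+1}$, choose $\gamma_j$ with sum 1 to minimize

$$\Big\|\sum_{j=0}^k\gamma_j(\tilde x_{j+1}-\tilde x_j)\Big\|+2\tau\sum_{j=0}^k|\gamma_j|.$$

The vector $\tilde x_{j+1}-\tilde x_j$ is within $2\tau$ of both $A\tilde x_j+b-\tilde x_j$ and $x_{j+1}-x_j$. By the first fact, the residual norm of $\sum\gamma_j\tilde x_j$ is at most the minimum value. By the second, inserting the minimizer of (2.3) shows that this value is at most $5E_k(\varepsilon)\|x_0-s\|$. The worst-case error is thus at most $5\kappa E_k(\varepsilon)$.

## 4. Lower bounds for cycling

In practice the iteration is often restarted from the extrapolated vector, which is known as cycling. We allow a much wider class of procedures.

A *restarted method* is a deterministic algorithm that is given $x_0$ and performs a number of runs. For each run it chooses any starting vector $y\in\mathbb R^N$, using everything it has seen so far. It then receives, one at a time, vectors $\tilde x_1,\tilde x_2,\dots$ with

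$$\|\tilde x_j-s-A^j(y-s)\|\le\varepsilon\|y-s\|, \tag{4.1}$$

and decides after each whether to end the run. Each vector received counts as one iteration. The errors in (4.1) shrink as $y$ approaches $s$, as in iterative refinement, an assumption that favors the method.

Let $\mathcal E_{k,R}(\varepsilon)$ be the least worst-case error, over systems of all orders, of a restarted method that uses at most $R$ runs and at most $K=Rk$ iterations in total. Put

$$\varepsilon_1=\frac{\varepsilon}{11\sqrt{k+1}},\qquad\beta_1=\ln\frac1{\varepsilon_1}. \tag{4.2}$$

Our second main result says that $R$ adaptively chosen runs can do no more than a single run of the same total length with about $R$ times as many digits.

**Theorem 4.1.** *For all integers $k,R\ge1$ and all $\sigma,\varepsilon\in(0,1)$,*

$$e^{-R\Psi(kh,\beta_1)}\le E_{Rk}(\varepsilon_1^R)\le\mathcal E_{k,R}(\varepsilon)\le E_k(\varepsilon)^R. \tag{4.3}$$

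*The lower bound holds in every dimension $N\ge2K+R+2$.*

**Proof.** The first inequality follows from (3.5) and the homogeneity of $\Psi$. The last follows by cycling the optimal method of Theorem 2.2. It remains to prove the middle one.

Take $x_0=0$. Write $\mathbb R^N$ as an orthogonal sum $H_0\oplus H_1$ with $\dim H_0=K+2$. On $H_0$ take $A,v,z$ from Lemma 2.1, with $K$ and $\varepsilon_1^R$ in place of $k$ and $\varepsilon$, and let $A=0$ on $H_1$. We call $(A,z)$ the reference system. Fix an orthonormal basis of $H_1$, and call its members *fresh* until they are used. There are at least $K+R$ of them.

*The replies.* We maintain a subspace $V\subset v^\perp$, initially $\{0\}$, which lies in the span of $H_0$ and the basis vectors used so far. We also maintain a linear isometry $\Omega$ from $V$ into $\mathbb R^N$.

Suppose the method chooses a starting vector. If this vector has a nonzero component orthogonal to $\Omega V$, we adjoin a fresh vector to $V$ and let $\Omega$ map it to the direction of that component. In either case the starting vector is now $\Omega y$ for some $y\in V$. Put $e=y-z$, which is nonzero because $(v,z)>0$. For $j=1,2,\dots$ define

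$$x_j=z+A^je,\qquad a_j=x_j-(v,x_j)v+\tfrac12\varepsilon\|e\|f_j, \tag{4.4}$$

where $f_j$ is a fresh vector. Then $a_j\perp v$. We adjoin $a_j$ to $V$, extend $\Omega$ isometrically in any way, and give $\Omega a_j$ to the method. The last term in (4.4) will prevent the method from exploiting cancellation among the replies.

*An invariant.* For $0\le t\le K$ define the seminorm

$$[w]_t=\max_{0\le i\le t}|(v,(I-A^i)w)|.$$

It vanishes on $H_1$, and $[v]_t\le1$. Let $k_r\ge1$ be the length of the $r$th run, and set

$$\mu_1=\varepsilon_1^R,\qquad\mu_{r+1}=\frac{11\sqrt{k_r}}\varepsilon\,\mu_r.$$

Apply the inequality of the arithmetic and geometric means to $k_1,\dots,k_{r-1}$ together with $R-r+1$ ones. This gives $k_1\cdots k_{r-1}\le(k+1)^R$, and hence

$$\mu_r\le(\varepsilon/11)^{R-r+1}\le\varepsilon/11,\qquad r\le R. \tag{4.5}$$

We claim that at the start of the $r$th run, when $t$ of the $K$ iterations remain,

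$$[w]_t\le\mu_r\|w\|\quad\text{for all }w\in V+\operatorname{span}\{z\}. \tag{4.6}$$

For $V=\{0\}$ and $r=1$ this follows from (2.4). Adjoining a fresh vector to $V$ preserves (4.6), since that vector is orthogonal to $V+\operatorname{span}\{z\}$ and has seminorm zero.

Suppose (4.6) holds for the $r$th run. Since $x_j=y-(I-A^j)e$ and $y\perp v$,

$$|(v,x_j)|\le[e]_t\le\mu_r\|e\|,\qquad1\le j\le k_r. \tag{4.7}$$

By (4.4) and (4.5) it follows that

$$\|a_j-x_j\|\le\varepsilon\|e\|. \tag{4.8}$$

Put $g_j=(a_j-z)/\|e\|$ and $t'=t-k_r$. By (4.8), $\|g_j\|\le2$. The identity

$$(I-A^i)A^j=(I-A^{i+j})-(I-A^j)$$

shows that $[A^je]_{t'}\le2[e]_t$. Together with (4.4) and (4.7), this gives $[g_j]_{t'}\le3\mu_r$.

After the run, every $w\in V+\operatorname{span}\{z\}$ has the form $w=w_0+\sum_{j=1}^{k_r}c_jg_j$, where $w_0$ lies in the space to which (4.6) refers. Here $(f_j,w)=\frac12\varepsilon c_j$, so Bessel's inequality gives

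$$\sum_j|c_j|\le\frac{2\sqrt{k_r}}\varepsilon\|w\|.$$

Since $\|w_0\|\le\|w\|+2\sum|c_j|$, we obtain

$$[w]_{t'}\le\mu_r\|w_0\|+3\mu_r\sum_j|c_j|\le\mu_r\Big(1+\frac{10\sqrt{k_r}}\varepsilon\Big)\|w\|\le\mu_{r+1}\|w\|.$$

Thus (4.6), and with it (4.8), holds in every run.

*Conclusion.* When the method stops, extend $\Omega$ to an orthogonal matrix. By (4.8), all replies satisfy (4.1) for the system $(\Omega A\Omega^{\mathsf T},\Omega z)$. The reflection $J$ of (2.6) fixes $V$, so the replies also satisfy (4.1) for $(\Omega JAJ\Omega^{\mathsf T},\Omega Jz)$. The two solutions are unit vectors at distance $2E_K(\varepsilon_1^R)$ from each other, and the method returns the same vector for both. □

**Corollary 4.2.** (a) *A restarted method with $R$ runs and $K=Rk$ iterations whose worst-case error is at most $e^{-l}$, $l>0$, satisfies*

$$K\,R\,\beta_1\ge\frac\pi8(\kappa-1)\,l^2. \tag{4.9}$$

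(b) *Fix $k,\sigma,\varepsilon$. If $\mathcal E_{k,R}(\varepsilon)=O(\eta^{Rk})$ as $R\to\infty$, then $k\le2\beta_1/\pi$.*

(c) *If $\beta\to\infty$, $k/\beta\to\infty$, $\beta kh\to\infty$, and $\ln k=o(\beta)$, then, uniformly in $R$,*

$$\ln(1/\mathcal E_{k,R}(\varepsilon))\sim R\,\Psi(kh,\beta).$$

*This exponent is attained by cycling the fixed formula* (3.13).

**Proof.** By (4.3) and (3.4),

$$\ln(1/\mathcal E_{k,R}(\varepsilon))\le R\sqrt{8\beta_1kh/\pi}. \tag{4.10}$$

Part (a) follows from $h\le1/(\kappa-1)$.

For (b), note that $\cosh(\ln(1/\eta))=2e^h-1$, while

$$\cosh(2\sqrt x)=2\cosh^2\sqrt x-1\le2e^x-1,\qquad x\ge0. \tag{4.11}$$

Hence $\ln(1/\eta)\ge2\sqrt h$. Dividing (4.10) by $R$ and letting $R\to\infty$ gives $2k\sqrt h\le\sqrt{8\beta_1kh/\pi}$, as required.

Part (c) follows from (4.3), Corollary 3.4, and the inequality $\Psi(kh,\beta_1)\le(\beta_1/\beta)\Psi(kh,\beta)$. □

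**Example.** For $\varepsilon=2^{-53}$, the condition in (b) forces $k\le25$. At this precision, and for every $\kappa>1$, no restarted method with 26 or more iterations per run on average can guarantee the convergence factor $\eta$ of [15, (4.36), (4.37)].

Part (c) does not cover cycles so short that one of them reduces the error only slightly. There we determine the exponent up to a constant factor. The method used is an inexact Chebyshev iteration of the kind studied by Golub and Overton [6].

**Theorem 4.3.** *Let $\beta\ge6$, $2\sqrt\varepsilon\le h\le1$, and $kh\le\beta/12$. Then, for every $R\ge1$,*

$$e^{-3R\Theta}\le\mathcal E_{k,R}(\varepsilon)\le2e^{-R\Theta/5},\qquad\Theta=\sqrt{kh\min(k,\beta)}. \tag{4.12}$$

**Proof.** Let $T_r$ and $U_r$ be the Chebyshev polynomials of the first and second kinds. The assumptions give $k+1\le\beta e^{\beta/2}/12\le e^\beta$, and so $\beta_1\le2\beta$. By (4.10),

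$$\mathcal E_{k,R}(\varepsilon)\ge e^{-3R\sqrt{\beta kh}}.$$

Also $2e^h-1\le1+\frac92h\le\cosh(3\sqrt h)$ for $h\le1$. By (4.3) and the extremal property of $T_K$,

$$\mathcal E_{k,R}(\varepsilon)\ge1/T_K(2e^h-1)\ge e^{-3Rk\sqrt h}.$$

These two estimates prove the lower bound.

For the upper bound let $m=\min(k,\lfloor\beta/6\rfloor)$ and $n=\lfloor k/m\rfloor$, so that $nh\le1$. Define

$$q(\lambda)=T_m(2e^{nh}\lambda^n-1)=\sum_{j=0}^kq_j\lambda^j,\qquad a=q(1).$$

Then $\|q\|_\sigma\le1$, and $a\ge\cosh(2m\sqrt{nh})$ by (4.11). As a polynomial in $\lambda^n$, $q$ has only positive zeros, so its coefficients alternate in sign. Therefore

$$\sum_j|q_j|=T_m(2e^{nh}+1)\le(4e+2)^m\le e^{\beta/2}.$$

Put $Q=q(A)$ and $\delta=\sqrt\varepsilon$. A run of length $k$ from $\tilde x_0=y_r$ provides the vector $Y_r=\sum q_j\tilde x_j$, which differs from $as+Q(y_r-s)$ by at most $\delta\|y_r-s\|$. Define

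$$y_0=x_0,\qquad y_1=Y_0/a,\qquad T_{r+1}(a)y_{r+1}=2T_r(a)Y_r-T_{r-1}(a)y_{r-1}.$$

The vectors $d_r=T_r(a)(y_r-s)$ satisfy

$$d_1=Qd_0+\xi_0,\qquad d_{r+1}=2Qd_r-d_{r-1}+2\xi_r,\qquad\|\xi_r\|\le\delta\|d_r\|.$$

Solving this recurrence gives

$$d_r=T_r(Q)d_0+U_{r-1}(Q)\xi_0+2\sum_{i=1}^{r-1}U_{r-1-i}(Q)\xi_i. \tag{4.13}$$

Here $\|T_r(Q)\|\le1$ and $\|U_i(Q)\|\le U_i(1)$. The scalars $d_r=T_r(1+\delta)$ satisfy (4.13) with $Q=1$ and $\xi_i=\delta d_i$. Comparison with this case shows, by induction, that $\|d_r\|\le T_r(1+\delta)\|d_0\|$. Since $\sqrt{2\delta}\le\sqrt h\le m\sqrt{nh}$,

$$\frac{\|y_R-s\|}{\|x_0-s\|}\le\frac{T_R(1+\delta)}{T_R(a)}\le2e^{R\sqrt{2\delta}-2Rm\sqrt{nh}}\le2e^{-Rm\sqrt{nh}}.$$

Finally, $m^2n\ge mk/2\ge k\min(k,\beta)/24$, so $m\sqrt{nh}\ge\Theta/5$. □

In the range of Theorem 4.3, the best exponent per iteration as $R\to\infty$ is therefore of order $\kappa^{-1/2}\min(1,\sqrt{\beta/k})$. Extrapolation can keep the order of speed of CG precisely when the average cycle length is at most a constant multiple of the number of digits carried.
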